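# The Exact Price of Spatial Adaptation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the cost of recovering a regression function on a cube when neither the cube nor the smoothness of the function on it is known. We construct a piecewise polynomial estimate, computable in $O(n\ln n)$ operations, with the following properties: 1) simultaneously for all cubes $D$, local Sobolev classes and $L_q$-losses, $1\le q\le\infty$, its risk is bounded in order by the minimax risk plus an explicit term depending on $\ln(1/|D|)$; 2) on none of these classes can the bound be improved in order, for all positions of $D$, without a loss at the zero signal that is polynomial in $1/|D|$; 3) after one parameter is tuned, the estimate has the smallest possible order of the nonoptimality index for every translation invariant family of classes with bounded $q$. This answers a question of Goldenshluger and Nemirovski, and removes an iterated logarithm from a bound of Cai and Low.

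## 1 Introduction

Let a signal $f:[0,1]^d\to\mathbf R$ be observed on the grid $\Gamma=\{0,1/\nu,\dots,1\}^d$:
$$y(x)=f(x)+\xi(x),\qquad x\in\Gamma, \tag{1}$$
where the $\xi(x)$ are independent and standard normal. Put $n=\nu^d$. All cubes below have edges parallel to the axes. The volume of a cube $D$ is $|D|$, and $D'$ is the concentric cube with half the edge.

For a cube $D\subset[0,1]^d$, the class $W_p^l(D,L)$ consists of the signals which are continuous on $D$ and satisfy $|f|_{l,p,D}\le L$. Here $|f|_{l,p,D}$ is the $L_p(D)$-norm of the largest modulus of the weak derivatives of order $l$. For $p=\infty$ we also allow noninteger $l$, and then use the Hölder seminorm. Nothing is assumed about $f$ outside $D$.

Fix $r\in[1,\infty)$. For a parameter $\mu=(D,L,l,p,q)$, the risk of an estimate $\tilde f$ and the minimax risk are
$$\mathcal R(\tilde f,\mu)=\sup_{f\in W_p^l(D,L)}\big(\mathcal E_f\|\tilde f-f\|_{q,D'}^r\big)^{1/r},\qquad \mathcal R^*(\mu)=\inf_{\tilde f}\mathcal R(\tilde f,\mu).$$
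A spatially adaptive estimate should do well for many $\mu$ at once. For a set $\mathcal M$ of parameters, the best achievable *index of nonoptimality* is
$$\pi^*(\mathcal M)=\inf_{\tilde f}\ \sup_{\mu\in\mathcal M}\frac{\mathcal R(\tilde f,\mu)}{\mathcal R^*(\mu)}.$$

This setting is due to Goldenshluger and Nemirovski [11]. For $d=1$ they proved that local least squares with a data-driven window has the minimax risk up to a power of $\ln n$. The multivariate version is in Nemirovski [17, Ch. 3], and a related result for Besov classes is in Lepski, Mammen and Spokoiny [15]. It is also shown in [11] that the logarithm is necessary for one wide set $\mathcal M$. The authors ask whether it disappears for the narrower sets
$$|D|\ge n^{-\alpha},\qquad n^{-\beta}\le L\le n^{\gamma}. \tag{2}$$

When the risk is measured on the whole domain, the logarithm can be avoided for a prescribed loss; see Juditsky [12] and Cai [4]. Schmidt-Hieber [18] avoids it for all $L_q$-losses at once over Hölder balls.

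The work closest to ours is that of Cai and Low [5], who study Hölder classes and quadratic loss on a shrinking interval in the white noise model. They find the exact order of the cost of adaptation, and attain it with an estimate which *depends on the interval*. For an estimate which does not know the interval, their bound on the squared risk has an extra factor $\ln\ln n$ in the critical range of lengths [5, Theorems 3 and 4].

We give one estimate which attains the exact order for all cubes, all $L$, all $p$ with $lp>d$, and all $q\in[1,\infty]$. The bound is nonasymptotic, and its constant is uniform in $q$, including across the boundary between the dense and sparse zones. We then compute the order of $\pi^*(\mathcal M)$ for every translation invariant $\mathcal M$ with $q\le r$. For the sets (2), with $p,q<\infty$, the index is bounded if
$$\beta+\alpha\Big(\frac ld+\frac12-\frac1p\Big)<\frac12,$$
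and is of order $\sqrt{\ln n}$ otherwise.

Section 2 motivates the construction. Section 3 defines the estimate and proves the main bound. Section 4 identifies the minimax risk and makes the rates explicit. Section 5 treats the lower bounds for adaptation and the index $\pi^*$. Section 6 discusses the scope of the results.

## 2 The idea

This section is informal. Expand the observations into orthogonal details attached to dyadic cubes. On a subtree $T$ of the dyadic tree, the noise has energy $O(\#T)$, and this typically holds for all subtrees at once. It is therefore reasonable to discard any set of details whose energy obeys the same restriction on every subtree.

Suppose we discard $k$ details of size $t$ among the $N$ details of one level inside $D$. A subtree containing them needs about $\lambda=\ln(e/|D|)$ nodes to reach $D$, and about $k\ln(eN/k)$ more to reach the details. Hence
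$$kt^2\lesssim\lambda+k\ln(eN/k).$$
The second term describes signals which cannot be recovered even when $D$ is known. The first is the price of not knowing $D$. Since all levels share one restriction, this price is paid only once.

The difficulty is that discarded signal uses up the allowance, so some noise may have to be retained. A single retained spike of noise can ruin the $L_q$-risk when $q$ is large. We therefore discard the *steepest* details first. A noise detail is then retained only when steeper signal details of at least the same total energy have been discarded. If those details are larger than the noise detail, they account for its $L_q$-norm. If they are smaller, the noise detail satisfies the smoothness restriction of the signal. In either case the retained noise obeys the same bound as the discarded signal.

Several ingredients are known. The details are a discrete form of Alpert's multiwavelets [1]. Multiscale restrictions on residuals go back to Nemirovskii [16]; see also Davies and Kovac [8]. The size of a dyadic tree serves as a penalty in Donoho [9], and $k\ln(eN/k)$ does so in Birgé and Massart [2]. The need to pool levels was pointed out in [5]. Our argument with unions of trees is the one familiar from greedy algorithms for polymatroids [10]. The new elements are the discarding rule and the comparison of retained noise with discarded signal (Lemma 4 and step $7^0$ below).

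## 3 The estimate

### 3.1 Construction

Fix an integer $m\ge0$, and let $J$ be the largest integer with $2^{-J}\nu\ge m+1$. The dyadic cubes of level $j$ have edge $2^{-j}$. We take them half-open, except at the upper faces of $[0,1]^d$, so that they partition the unit cube.

Choose $j_0\in\{0,\dots,J\}$ and put $H=2^{-dj_0}$. Such values of $H$ are called *admissible*, and the basic choice is $H=1$. Cubes of level $j_0$ are *roots*, cubes of level $J$ are *leaves*, and cubes of levels $j_0,\dots,J-1$ are *cells*.

Write $\|g\|_\Gamma^2=\sum_{x\in\Gamma}g(x)^2$. For a dyadic cube $K$ of level at most $J$, let $V_K$ be the space of polynomials of degree at most $m$ on $K$, extended by zero. Let $P_K$ be the least squares projector onto $V_K$. For a cell $K$ put
$$\Delta_K=\sum_{K'\text{ child of }K}P_{K'}-P_K .$$
This is the orthogonal projector onto a space $W_K$ of dimension at most $m_1=(2m+2)^d$. The spaces $W_K$ are mutually orthogonal. The standard bound for least squares polynomials [11, (9)], applied in each variable, gives
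$$\|g\|_\infty\le C(d,m)\,(n|K|)^{-1/2}\|g\|_\Gamma,\qquad g\in V_K\ \text{ or }\ g\in W_K. \tag{3}$$

Set
$$Y_K=\|\Delta_Ky\|_\Gamma,\qquad \tau=\frac12+\frac1d,\qquad \kappa=8dr+16m_1 .$$
The *steepness* of a cell $K$ is $Y_K|K|^{-\tau}$.

**Definition 1** *A tree is a set of cells which contains the parent of each of its non-root members. A set $Z$ of cells is negligible if*
$$\sum_{K\in Z\cap T}Y_K^2\le8\kappa\,\#T\quad\text{for every tree }T. \tag{4}$$

Start with $Z=\emptyset$, and inspect the cells in order of nonincreasing steepness, breaking ties in a fixed way. Add the inspected cell to $Z$ if $Z$ remains negligible. With the final $Z$, the estimate is
$$\hat f_H=\sum_{R\text{ root}}P_Ry+\sum_{K\notin Z}\Delta_Ky .$$

To test (4), put $G=0$ on the leaves and
$$G_K=\Big(Y_K^2\mathbf 1_{\{K\in Z\}}-8\kappa+\sum_{K'\text{ child of }K}G_{K'}\Big)_+ .$$
Then $Z$ is negligible if and only if $G$ vanishes at all roots. Adding a cell changes $G$ along one branch only, so the estimate costs $O(n\ln n)$ operations.

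### 3.2 Main result

Fix $\epsilon>0$. We impose the following assumption on $\mu=(D,L,l,p,q)$.

**A.** $L>0$, $\ 1\le l\le m+1$, $\ p,q\in[1,\infty]$, $\ l/d-1/p\ge\epsilon$, and the edge of $D$ is at least $8(m+1)/\nu$.

The estimate uses neither $\mu$ nor $\epsilon$. From now on, $C$, $c$ and the constants implied by $\asymp$ are positive and depend only on $d,m,r,\epsilon$. Put
$$b=\frac ld+\frac12,\qquad a=b-\frac1p,\qquad M=n|D|,\qquad S=L\sqrt n\,|D|^a,\qquad \sigma=|D|^{1/q}M^{-1/2}.$$
Thus $\sigma$ is the parametric risk on $D$, and $S$ is the local signal-to-noise ratio. Note that $a\ge\frac12+\epsilon$ and $\tau\le b$.

**Definition 2** *A triple $(t,\rho,N)$ of positive reals is feasible if*
$$1\le N\le M,\qquad 1/N\le\rho\le1,\qquad t\rho^{1/p}N^b\le S,\qquad t^2\le\ln(e/\rho).$$
*Its value is $t\rho^{1/q}N^{1/2}$.*

Such a triple describes bumps of size $t$ occupying a fraction $\rho$ of $N$ places in $D$. Let $\Psi_q$ be the larger of $1$ and the supremum of the values of feasible triples. For $\lambda\ge1$ define
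$$\Phi=\Psi_q+SM^{-l/d+(1/p-1/q)_+},$$
$$N(\lambda)=\max\big\{1,\min[M,(S/\sqrt\lambda)^{1/a}]\big\},\qquad \Omega(\lambda)=\sqrt\lambda\,N(\lambda)^{(1/2-1/q)_+}.$$
We shall see that $\sigma\Phi$ is the order of the minimax risk. The quantity $\sigma\Omega(\lambda)$ is the $L_q$-size of the largest bump of energy $\lambda$ in the class.

Clearly $\Psi_q$ is nondecreasing in $q$, and $\Omega(\lambda)/\sqrt\lambda$ is nonincreasing in $\lambda$. Moreover,
$$\sqrt\lambda\le\Omega(\lambda)\le\sqrt\lambda\,\Psi_q,\qquad \min(M,S^{1/b})^{1/2}\le\Psi_q . \tag{5}$$
This is evident for $S<1$. For $S\ge1$, use the triples $(1,1/N(1),N(1))$ and $(1,1,\min(M,S^{1/b}))$.

**Theorem 1** *For every $\mu$ satisfying* **A**,
$$\mathcal R(\hat f_1,\mu)\le C\sigma\Big[\Phi+\Omega\Big(\ln\frac e{|D|}\Big)\Big]. \tag{6}$$
*More generally, if $H$ is admissible and either $|D|\le H$ or $q\le r$, then*
$$\mathcal R(\hat f_H,\mu)\le C\sigma\Big[\Phi+\Omega(\lambda)+\sqrt{|D|/H}\Big],\qquad \lambda=1+\ln_+\frac H{|D|}. \tag{7}$$

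**Proof** $1^0$. It suffices to prove (7). Consider the dyadic cubes whose edge is the largest power of $2$ not exceeding a quarter of the edge of $D$. By **A**, their level is at most $J$. At most $5^d$ of them meet $D'$, and these lie in $D$. Fix one such cube $Q$, so that $|Q|\asymp|D|$, and put
$$|g|_q=\sqrt{n|Q|}\;|Q|^{-1/q}\|g\|_{q,Q}.$$
For $f\in W_p^l(D,L)$ we must bound $(\mathcal E|\hat f_H-f|_q^r)^{1/r}$ by $C$ times the bracket in (7).

Let $\mathcal K$ be the set of cells contained in $Q$. For $K\in\mathcal K$ put $N_K=|Q|/|K|\in[1,M]$. An *array* is a family $u=(u_K)_{K\in\mathcal K}$ of nonnegative numbers. Define
$$\mathcal N_q(u)=\sup\Big\{\Big|\sum_{K\in\mathcal K}g_K\Big|_q:\ g_K\in W_K,\ \|g_K\|_\Gamma\le u_K\Big\}.$$
This functional is homogeneous, monotone and subadditive in $u$, and nondecreasing in $q$.

Sums over $t$ or $t'$ will always run over the integer powers of $2$. Put
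$$\mathcal K_t(u)=\{K:t\le u_K<2t\},\qquad [u]_q=\sum_t t\,\Big\|\big(N_K^{1/2-1/q}\big)_{K\in\mathcal K_t(u)}\Big\|_{\ell_q}.$$
Then
$$\mathcal N_q(u)\le C[u]_q,\qquad \mathcal N_2(u)\le C\|u\|_{\ell_2}. \tag{8}$$
Indeed, (3) gives $\sqrt{n|Q|}\,|g_K|\le Cu_KN_K^{1/2}\mathbf 1_K$. The numbers $N_K$ grow geometrically along a branch, so
$$\sum_{K\in\mathcal K_t(u)}N_K^{1/2}\mathbf 1_K\le4\max_{K\in\mathcal K_t(u)}N_K^{1/2}\mathbf 1_K .$$
Taking $L_q$-norms and summing over $t$ proves the first inequality. (This is Temlyakov's argument [19]; see [13] for its use in statistics.) The second follows from (3), applied on each leaf, and orthogonality.

By Hölder's inequality, $\mathcal N_q\le\mathcal N_2^{2/q}\mathcal N_\infty^{1-2/q}$ for $q\ge2$. Therefore, for all $q$,
$$\|u\|_{\ell_2}^2\le C\lambda\ \text{ and }\ [u]_\infty\le C\sqrt{\lambda N(\lambda)}\quad\Longrightarrow\quad\mathcal N_q(u)\le C\,\Omega(\lambda). \tag{9}$$

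We call an array $u$

- *smooth* if $t\,\|(N_K^a)_{K:\,u_K\ge t}\|_{\ell_p}\le S$ for all real $t>0$;
- *thin* if $t^2\le\ln(eN/k)$ whenever $k\ge1$ cells with $N_K=N$ have $u_K\ge t>0$.

Both properties pass to smaller arrays.

$2^0$. Put $F_K=\|\Delta_Kf\|_\Gamma$. We begin with a weak type estimate in the spirit of [7].

**Lemma 1** *The array $cF$ is smooth, and*
$$\Big|f-\sum_{I\text{ leaf}}P_If\Big|_q\le CSM^{-l/d+(1/p-1/q)_+}. \tag{10}$$

**Proof** The Sobolev embedding theorem and the Bramble–Hilbert lemma [6], or Taylor's formula when $p=\infty$, give for every cube $K\subset D$
$$\inf_{\deg P\le m}\|f-P\|_{\infty,K}\le C|K|^{l/d-1/p}|f|_{l,p,K}. \tag{11}$$
The constant is uniform in $p$, because Hölder's inequality reduces the claim to the case $1/p=\min(1,l/d-\epsilon)$.

The operator $\Delta_K$ annihilates polynomials of degree at most $m$, and $K$ contains at most $Cn|K|$ grid points. Hence
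$$F_K\le C\bar F_K,\qquad \bar F_K=SN_K^{-a}|f|_{l,p,K}/L.$$
For $p=\infty$ this proves smoothness.

For $p<\infty$, the formula $\mathfrak m(K)=(|f|_{l,p,K}/L)^p$ defines a measure on $Q$ of mass at most $1$. If $\bar F_K\ge t$, then
$$t^pN_K^{ap}=S^p\,\mathfrak m(K)\,(t/\bar F_K)^p\le S^p\,\mathfrak m(K)\,t/\bar F_K .$$
Along a branch, $\bar F_K$ decreases at each step by a factor of at least $2^{da}\ge\sqrt2$. Therefore
$$\sum_{\bar F_K\ge t}t^pN_K^{ap}\le S^p\int\sum_{K\ni x,\ \bar F_K\ge t}\frac t{\bar F_K}\,d\mathfrak m(x)\le4S^p,$$
and $\bar F/4$ is smooth.

By (3), on a leaf $I$ the error $\|f-P_If\|_{\infty,I}$ is at most $C$ times the left side of (11). The number of leaves in $Q$ is of order $M$, and the numbers $|f|_{l,p,I}$ have $\ell_p$-norm at most $L$. Their $\ell_q$-norm is thus at most $CLM^{(1/q-1/p)_+}$, which gives (10). □

$3^0$. A *$Q$-tree* is a subset of $\mathcal K$ which contains the parent of each of its members whenever that parent is in $\mathcal K$. The empty set is allowed. The next lemma extracts a thin part from any array.

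**Lemma 2** *Let $A>0$, and let $T^*$ maximize $\sum_{K\in T}u_K^2-A\,\#T$ over all $Q$-trees $T$. Then*
$$\sum_{K\in T^*}u_K^2\ge A\,\#T^*,\qquad \sum_{K\in T\setminus T^*}u_K^2\le A\,\#(T\setminus T^*)\quad\text{for every $Q$-tree }T, \tag{12}$$
*and the array $(3A)^{-1/2}u\mathbf 1_{\mathcal K\setminus T^*}$ is thin.*

**Proof** To get (12), compare $T^*$ with $\emptyset$ and with $T^*\cup T$. Any $k$ cells with $N_K=N$ lie in a $Q$-tree of cardinality at most
$$\sum_{i\ge0:\ 2^{di}\le N}\min(k,2^{di})\le3k+k\log_2(N/k)\le3k\ln(eN/k).$$
The second inequality in (12), applied to this $Q$-tree, gives thinness. □

$4^0$. We next bound the two kinds of arrays which will describe the discarded signal.

**Lemma 3** *Let $u$ be smooth.*

(i) *If $u$ is thin, then $[u]_q\le C\Psi_q$ for every $q\in[1,\infty]$.*

(ii) *If $\|u\|_{\ell_2}^2\le\lambda$, then $[u]_\infty\le C\sqrt{\lambda N(\lambda)}$.*

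*In addition, $\Psi_{5/2}\le C\Psi_1$.*

**Proof** Put $\delta=1-1/(2a)\ge c$.

(i) Let $\psi(t)$ be the largest value of a feasible triple with first entry $t$, or $0$ if there is none. We first show that the term of $[u]_q$ with index $t$ is at most $5\psi(t)$.

Let $\rho_NN$ be the number of cells in $\mathcal K_t(u)$ with $N_K=N$, and consider only those $N$ with $\rho_N>0$. The triple $(t,\rho_N,N)$ is feasible, which settles the case $q=\infty$. For $q<\infty$, the $q$-th power of the term is $\sum_Nt^q\rho_NN^{q/2}$.

Let $\rho_N^*\ge\rho_N$ be the largest $\rho$ for which $(t,\rho,N)$ is feasible. Either $\rho_N^*=\min(1,e^{1-t^2})$, or $p<\infty$ and $\rho_N^*=(S/t)^pN^{-bp}$. The values of $N$ of the first kind contribute at most $4\psi(t)^q$, by geometric summation. Each $N$ of the second kind contributes at most $(\rho_N/\rho_N^*)\psi(t)^q$, and smoothness shows that these ratios sum to at most $1$. This proves the claim.

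It remains to show that $\sum_t\psi(t)\le C\Psi_q$. Given a feasible triple and $x\ge1$, form the new triple
$$(xt,\rho',N'),\qquad \rho'=\min(1,\rho x^{1/a}),\quad N'=Nx^{-1/a}. \tag{13}$$
Its value is at least $x^\delta$ times the old value. Also $xt\rho'^{1/p}N'^b\le S$ and $\rho'N'=\min(N',\rho N)$. So the new triple is feasible provided that $N'\ge1$ and $(xt)^2\le\ln(e/\rho')$.

For $t\le1$ take $x=1/t$. Then (13) is either feasible or has value less than $1$. Hence $\psi(t)\le t^\delta\Psi_q$, and the sum over $t\le1$ is at most $C\Psi_q$.

Now let $\psi^*=\psi(t^*)$ be the maximum of $\psi$ on $[1,\infty)$. We may assume that it is positive. In the coordinates $(\ln t,\ln\rho,\ln N)$ the feasible set is convex and the logarithm of the value is linear. So $\ln\psi$ is a concave function of $\ln t$.

Put $x=4^{1/\delta}$ and $B=2(x^2+2\ln x)$. Suppose that $t_1\ge1$, $t_2\ge Bt_1$, and both $\psi(t_1)$ and $\psi(t_2)$ are at least $\psi^*/2$. The coordinatewise geometric mean $(t,\rho,N)$ of the two optimal triples is feasible and has value at least $\psi^*/2$. It satisfies
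$$\ln(e/\rho)\ge t_2^2/2\ge Bt^2/2\ge x^2t^2+2\ln x .$$
As $1/a\le2$, we get $\ln(e/(\rho x^{1/a}))\ge x^2t^2\ge1$. Thus $\rho'=\rho x^{1/a}\le1$ and $N'\ge\rho'N'=\rho N\ge1$. The triple (13) is then feasible and has value at least $2\psi^*$, a contradiction.

Concavity now gives $\psi(t)\le2^{-i}\psi^*$ whenever $t\ge1$ and $|\ln(t/t^*)|\ge i\ln B$, $i=1,2,\dots$. So the sum over $t\ge1$ is at most $C\psi^*\le C\Psi_q$.

(ii) If $K\in\mathcal K_t(u)$, then $t\le\sqrt\lambda$ and
$$N_K\le\min[M,(S/t)^{1/a}]\le(\sqrt\lambda/t)^{1/a}N(\lambda).$$
Hence $tN_K^{1/2}\le(t/\sqrt\lambda)^\delta\sqrt{\lambda N(\lambda)}$, and we sum over $t$.

For the last assertion, note that $1/(2bp)<1/3$. The value of a feasible triple for $q=5/2$ is therefore at most
$$\min\big\{t\rho^{2/5}M^{1/2},\ t^{1-1/(2b)}\rho^{1/15}S^{1/(2b)}\big\}\le C\min(M,S^{1/b})^{1/2},$$
where we used $t^2\le\ln(e/\rho)$. Now apply (5). □

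$5^0$. We say that an array $v$ is *dominated* by an array $z$ if
$$\sum_{K:\ v_KN_K^\tau\ge s}v_K^2\ \le\sum_{K:\ z_KN_K^\tau\ge s}z_K^2\qquad\text{for all }s>0. \tag{14}$$

**Lemma 4** *Let $z=z'+z''$ be smooth, where $z'$ and $z''$ have disjoint supports, $z'$ is thin, and $\|z''\|_{\ell_2}^2\le\lambda$. Let $v$ be thin and dominated by $z$. Then*
$$\mathcal N_q(z)+\mathcal N_q(v)\le C[\Psi_q+\Omega(\lambda)].$$

**Proof** The bound for $z$ follows from Lemma 3, (8) and (9).

Starting at the origin, lay out consecutive intervals of lengths $v_K^2$, in order of nonincreasing $v_KN_K^\tau$. Do the same for $z$. Let $\omega(K,K')$ be the length of the intersection of the $v$-interval of $K$ with the $z$-interval of $K'$. By (14),
$$\sum_{K'}\omega(K,K')=v_K^2,\qquad \sum_K\omega(K,K')\le z_{K'}^2,$$
and $\omega(K,K')>0$ implies $v_KN_K^\tau\le z_{K'}N_{K'}^\tau$.

Consider a pair with $\omega(K,K')>0$, $K\in\mathcal K_t(v)$ and $K'\in\mathcal K_{t'}(z)$. It satisfies $N_K\le(2t'/t)^{1/\tau}N_{K'}$. We give it

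- type 1 if $t'<t$;
- type 2 if $t'\ge t$ and $z'_{K'}>0$;
- type 3 if $t'\ge t$ and $z''_{K'}>0$.

Assign each $K$ to a type whose pairs carry at least a third of $v_K^2$. This splits $v$ into $v^{(1)}+v^{(2)}+v^{(3)}$. Put $z^{(1)}=z$, $z^{(2)}=z'$ and $z^{(3)}=z''$.

For $K\in\mathcal K_t(v^{(i)})$ we have $t^2\le3\sum_{K'}\omega(K,K')$, the sum being over pairs of type $i$. Multiply by $N_K^\chi$, where $\chi\ge0$, and sum over $K$. This gives
$$\sum_{K\in\mathcal K_t(v^{(i)})}N_K^\chi\le3\sum_{t'}\Big(\frac{2t'}t\Big)^{2+\chi/\tau}\sum_{K'\in\mathcal K_{t'}(z^{(i)})}N_{K'}^\chi, \tag{15}$$
where $t'<t$ for $i=1$, and $t'\ge t$ for $i=2,3$.

*Type 1.* Let $p<\infty$ and take $\chi=ap$. The inner sum in (15) is at most $(S/t')^p$, and
$$2+\frac{ap}\tau-p=2-\frac1\tau+p\Big(\frac b\tau-1\Big)\ge2-\frac1\tau>0 .$$
So the right side of (15) is at most $C(2S/t)^p$. Summing over the values of $t$ above a given threshold shows that $cv^{(1)}$ is smooth.

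If $p=\infty$, then $a\ge\tau$, and a pair of type 1 has $N_K\le N_{K'}$. Hence $v_KN_K^a\le z_{K'}N_{K'}^a\le S$, and $v^{(1)}$ is smooth again. Since $v^{(1)}$ is thin, Lemma 3 and (8) give $\mathcal N_q(v^{(1)})\le C\Psi_q$.

*Types 2 and 3.* Let $5/2\le\bar q<\infty$, and put
$$\chi=\bar q/2-1,\qquad \delta'=(1-2/\bar q)(1-1/(2\tau))\ge c.$$
Taking $\bar q$-th roots in (15), we obtain
$$t\Big(\sum_{\mathcal K_t(v^{(i)})}N_K^\chi\Big)^{1/\bar q}\le6\sum_{t'\ge t}\Big(\frac t{2t'}\Big)^{\delta'}\,t'\Big(\sum_{\mathcal K_{t'}(z^{(i)})}N_{K'}^\chi\Big)^{1/\bar q}.$$
Summation over $t$ gives $[v^{(i)}]_{\bar q}\le C[z^{(i)}]_{\bar q}$. The arrays are finite, so this extends to $\bar q=\infty$ by passing to the limit.

For $i=2$ choose $\bar q=\max(q,5/2)$. By Lemma 3,
$$\mathcal N_q(v^{(2)})\le\mathcal N_{\bar q}(v^{(2)})\le C\Psi_{\bar q}\le C\Psi_q .$$
For $i=3$ choose $\bar q=\infty$. Then $[v^{(3)}]_\infty\le C\sqrt{\lambda N(\lambda)}$. Also $\|v^{(3)}\|_{\ell_2}^2\le3\|z''\|_{\ell_2}^2\le3\lambda$, so (9) applies. □

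$6^0$. We now decompose the error. If $|Q|\le H$, let $Q$ be the only *top*. Otherwise let the tops be the roots contained in $Q$. Let $\mathcal A$ be the set of cells strictly containing $Q$; then $\#\mathcal A\le C\lambda$. On $Q$,
$$\hat f_H-f=\Big(\sum_{I\text{ leaf}}P_If-f\Big)-\sum_{K\in Z\cap\mathcal A}\Delta_Ky+\sum_{R\text{ top}}P_R\xi+\sum_{K\in\mathcal K}e_K, \tag{16}$$
where $e_K=-\Delta_Kf$ for $K\in Z$, and $e_K=\Delta_K\xi$ otherwise.

The first term is bounded by (10). For every $Q$-tree $T$, the set $T\cup\mathcal A$ is a tree, so
$$\sum_{K\in Z\cap(T\cup\mathcal A)}Y_K^2\le8\kappa(\#T+\#\mathcal A). \tag{17}$$
Take $T=\emptyset$ and use (3). The second term of (16) then has $|\cdot|_\infty$-norm at most
$$C\sqrt\lambda\sum_{K\in\mathcal A}(|Q|/|K|)^{1/2}\le C\,\Omega(\lambda).$$

Put $\zeta_K=\|\Delta_K\xi\|_\Gamma$, and let $T_0$ be given by Lemma 2 for $u=\zeta$ and $A=\kappa$. Call $K\in\mathcal K$ a *signal cell* if $Y_K>2\zeta_K$, and a *noise cell* otherwise. Define three arrays:
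$$z_K=Y_K\mathbf 1\{K\in Z,\ K\text{ is a signal cell}\},$$
$$v_K=Y_K\mathbf 1\{K\notin Z\cup T_0,\ K\text{ is a noise cell}\},$$
$$w_K=\min(\zeta_K,F_K)\mathbf 1\{K\notin T_0\}.$$
A signal cell satisfies $\zeta_K<Y_K/2<F_K<2Y_K$. A noise cell satisfies $F_K\le3\zeta_K$ and $\zeta_K\le Y_K+\min(\zeta_K,F_K)$. Thus, in all cases,
$$\|e_K\|_\Gamma\le3\zeta_K\mathbf 1_{\{K\in T_0\}}+3w_K+2z_K+v_K. \tag{18}$$
By Lemmas 1 and 2, the arrays $cw$ and $cz$ are smooth, and $cw$ and $cv$ are thin. In particular, $\mathcal N_q(w)\le C\Psi_q$.

Let $T_1$ be given by Lemma 2 for $u=z$ and $A=16\kappa$. Put $z''=z\mathbf 1_{T_1}$ and $z'=z-z''$. Then $cz'$ is thin. By (12) and (17),
$$16\kappa\,\#T_1\le\|z''\|_{\ell_2}^2\le8\kappa(\#T_1+\#\mathcal A).$$
Hence $\#T_1\le\#\mathcal A$ and $\|z''\|_{\ell_2}^2\le C\lambda$.

$7^0$. We show that $v$ is dominated by $z$. Fix $s>0$, and let $\mathcal V=\{K\in\mathcal K:v_KN_K^\tau\ge s\}$. Let $Z_s$ consist of all cells of $Z$, inside or outside $Q$, with steepness at least $s|Q|^{-\tau}$. For a set $T$ of cells put
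$$g(T)=8\kappa\,\#T-\sum_{K\in T\cap Z_s}Y_K^2 .$$
This set function is additive, and it is nonnegative on trees by (4). Unions and intersections of trees are trees. Hence $g(T\cup T')\le g(T)+g(T')$ for any trees $T,T'$.

When a cell $K\in\mathcal V$ was inspected, the current discarded set was a negligible subset of $Z_s$, and adding $K$ violated (4). So there is a tree $T_K\ni K$ with $g(T_K)<Y_K^2$. Put
$$T=\bigcup_{K\in\mathcal V}T_K,\qquad U=(T\cap\mathcal K)\setminus T_0 .$$
Then $\mathcal V\subset U$.

The cells which belong to $T_0$ or do not belong to $\mathcal K$ form a tree. Its intersection with $T$ is $T\setminus U$, so $g(T\setminus U)\ge0$. Consequently,
$$g(U)\le g(T)\le\sum_{K\in\mathcal V}Y_K^2 .$$
Since $\mathcal V$ consists of noise cells and is disjoint from $Z_s$, this yields
$$8\kappa\,\#U\le\sum_{K:\ z_KN_K^\tau\ge s}z_K^2+\sum_{\text{noise cells }K\in U}Y_K^2 .$$
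By (12), applied to the $Q$-tree $T\cap\mathcal K$, the last sum is at most $4\sum_{K\in U}\zeta_K^2\le4\kappa\,\#U$. Therefore
$$\sum_{K\in\mathcal V}v_K^2\le4\kappa\,\#U\le\sum_{K:\ z_KN_K^\tau\ge s}z_K^2,$$
which is (14).

Domination is preserved when both arrays are multiplied by the same constant. Lemma 4, applied to $cv$ and $cz$, now gives, for every realization of the noise,
$$\mathcal N_q(3w+2z+v)\le C[\Psi_q+\Omega(\lambda)]. \tag{19}$$

$8^0$. It remains to treat $\zeta\mathbf 1_{T_0}$ and the terms $P_R\xi$. For a top $R$, let $k_R$ be the number of cells of $T_0$ contained in $R$, and let $X_R$ be the sum of $\zeta_K^2$ over these cells. Removing them leaves a $Q$-tree, so the maximality of $T_0$ gives $X_R\ge\kappa k_R$.

There are at most $2^{2^dk}$ $Q$-trees consisting of $k$ cells inside $R$, since such a tree is determined by listing the children of its nodes in breadth-first order. On each of them, $\sum\zeta_K^2$ is chi-square with at most $m_1k$ degrees of freedom. Hence
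$$\mathcal Ee^{X_R/8}\le\mathcal Ee^{X_R/4-\kappa k_R/8}\le\sum_{k\ge0}\big(2^{2^d+m_1/2}e^{-\kappa/8}\big)^k\le2 .$$

Let $N_0=\max(1,|Q|/H)$ be the number of tops. Since $\kappa\ge8dr$, a cell of $T_0$ inside $R$ satisfies
$$N_K^{1/2}\le N_0^{1/2}2^{dk_R/2}\le N_0^{1/2}e^{X_R/(16r)} .$$
Put $\Theta_R=\|P_R\xi\|_\Gamma+X_R^{1/2}e^{X_R/(16r)}$. Then $\mathcal E\Theta_R^r\le C$, and (3) gives
$$\Big|\sum_RP_R\xi\Big|_q+\mathcal N_q(\zeta\mathbf 1_{T_0})\le CN_0^{1/2}\Theta,\qquad \Theta=N_0^{-1/q}\|(\Theta_R)_R\|_{\ell_q}.$$
If $|D|\le H$, there is only one top. If $q\le r$, then $\Theta^r\le N_0^{-1}\sum_R\Theta_R^r$. In both cases $\mathcal E\Theta^r\le C$. Together with (10), (16), (18) and (19), this proves (7). ∎

## 4 Minimax risks and explicit rates

We first verify that the term $\sigma\Phi$ in Theorem 1 is incurred even when $\mu$ is known.

**Theorem 2** *Under* **A**, $\ \mathcal R^*(\mu)\asymp\sigma\Phi$.

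**Proof** $1^0$. For the upper bound, apply (7) with the smallest admissible $H\ge|D|$. Then $\lambda\le C$, and $\Omega(\lambda)\le C\Phi$ by (5).

$2^0$. Fix a $C^\infty$ function $\phi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Let $\phi_B$ be its copy rescaled to a cube $B$. A signed sum of $k$ copies on disjoint congruent cubes has seminorm at most $Ck^{1/p}|B|^{1/p-l/d}$. If $n|B|\ge4^{-d}$, then $\|\phi_B\|_\Gamma^2\le Cn|B|$.

The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives for every event $\mathcal B$
$$P_{f+g}(\mathcal B)\le P_f(\mathcal B)^{1/2}\exp\{\|g\|_\Gamma^2/2\}. \tag{20}$$

$3^0$. Let $(t,\rho,N)$ be feasible, and put $k=\lfloor\rho N\rfloor$ and $j=\lfloor1/\rho\rfloor$. Split $D'$ into $\lceil N^{1/d}\rceil^d$ equal cubes, and form $k$ disjoint groups of $j$ cubes each. Independently in each group, choose a cube $B$ and a sign uniformly at random. Let $f$ be the sum of the resulting bumps $\pm A\phi_B$, where $A=c_1t\sqrt{N/M}$.

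Feasibility gives $|f|_{l,p,D}\le Cc_1L$ and $t^2\le3\ln(2j)$. So, for a small constant $c_1$, the signal belongs to the class, and each bump has $\|A\phi_B\|_\Gamma^2\le\frac12\ln(2j)$.

Given an estimate, select in each group the one of the $2j$ candidates which is nearest to it in $L_q$ on that group. Condition on the choices made in the other groups. By (20) and the Cauchy–Schwarz inequality, the selection is correct with probability at most
$$(2j)^{-1/2}(2j)^{1/4}\le2^{-1/4}.$$
The number $X$ of wrong selections therefore satisfies $\mathcal EX\ge ck$.

A wrong selection forces an $L_q$-error of at least $cA(|D|/N)^{1/q}$ on its group. The total error is thus at least $cA(k|D|/N)^{1/q}X/k$. Taking expectations, we get
$$\mathcal R^*(\mu)\ge c\,\sigma\,t\rho^{1/q}N^{1/2}.$$

Next let $B$ be concentric with $D$ and have twice its edge. The signals $\pm c_1M^{-1/2}\phi_B$ are constant on $D$. The same argument, with $k=j=1$, gives $\mathcal R^*(\mu)\ge c\sigma$. Hence $\mathcal R^*(\mu)\ge c\sigma\Psi_q$.

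$4^0$. The cube $D'$ contains at least $cM$ cubes of edge $1/\nu$ with vertices in $\Gamma$. For any $k$ of them, the two signals
$$\pm cLk^{-1/p}n^{1/p-l/d}\sum_B\phi_B$$
belong to the class and vanish on $\Gamma$. Take $k=1$ if $q\ge p$, and $k\asymp M$ otherwise. Their $L_q$-norm is then at least $c\sigma SM^{-l/d+(1/p-1/q)_+}$. This gives the remaining term of $\Phi$. ∎

To write the rates explicitly, put
$$\vartheta=\frac{(1/2-1/q)_+}a,\qquad \varphi=\max\Big\{\frac1{2b},\vartheta\Big\},\qquad \eta=\frac1q-\frac1{2bp},\qquad \Lambda=\min\Big\{\frac1{\eta_+},\,1+\ln_+S\Big\},$$
with $1/0=\infty$. In the dense zone $\eta>0$ we have $\varphi=1/(2b)$. For $\eta\le0$ we have $\varphi=\vartheta$.

**Corollary 1** *Let* **A** *hold, and let $L\le n^{l/d-1/p}$, that is, $S\le M^a$. Then*
$$\Phi\asymp1+S^\varphi\Lambda^{(1-\varphi)/2},\qquad \Omega(\lambda)\asymp\sqrt\lambda+S^\vartheta\lambda^{(1-\vartheta)/2}. \tag{21}$$
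*Consequently, with $\lambda=\ln(e/|D|)$,*
$$\mathcal R(\hat f_1,\mu)\le C\sigma\Big[\sqrt\lambda+S^\vartheta\lambda^{(1-\vartheta)/2}+S^\varphi\Lambda^{(1-\varphi)/2}\Big]. \tag{22}$$

**Proof** The formula for $\Omega$ is immediate. The second term of $\Phi$ is the value of the feasible triple $(SM^{-a},1/M,M)$ if $q\ge p$, and of $(SM^{-b},1,M)$ otherwise. So $\Phi\asymp\Psi_q$.

Every feasible triple satisfies $tN^{1/2}\le tN^a\le S$. This settles the case $S\le1$. For $S>1$ it also shows that $t^2\le2\ln(eS)$.

If $\eta\ge0$, the value of a feasible triple is at most $S^\varphi t^{1-\varphi}\rho^\eta$, where $\rho\le e^{1-t^2}$. If $\eta<0$, the value equals
$$t^{1-\vartheta}\,(t\rho^{1/p}N^b)^\vartheta\,(\rho N)^{1/q-\vartheta/p}\le t^{1-\vartheta}S^\vartheta .$$
In both cases the upper bound in (21) follows.

For the lower bound take $t^2=\max(1,c_2\Lambda)$ and $\rho_0=e^{1-t^2}$, where $c_2=\min(e^{-2},1/(2a))$. Then $t\rho_0^{-a}\le S$. Indeed, this is clear if $t=1$, and otherwise $te^{at^2}\le\sqrt{c_2}\,(eS)^{1/2+ac_2}\le S$.

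If $\eta\ge0$, take $\rho=\rho_0$ and define $N$ by $t\rho^{1/p}N^b=S$; here $\rho^\eta\ge1/e$. If $\eta<0$, take $N=(S/t)^{1/a}$ and $\rho=1/N$. In both cases $\rho\le\rho_0$, $\rho N\ge1$ and $N^a\le S\le M^a$. So the triple is feasible, and its value is at least $cS^\varphi t^{1-\varphi}$. ∎

We compare (22) with the earlier results. In our notation, the bound of [11, Theorem 2 and Corollary 2], proved for $d=1$ and $S\lesssim M^a$, is
$$C\sigma\Big[\sqrt{\ln n}+S^\varphi(\ln n)^{(1-\varphi)/2}\Big].$$
Since $\vartheta\le\varphi$ and $\lambda,\Lambda\le C\ln n$, the bound (22) is never of larger order. In the dense zone it removes the logarithm from the term $S^\varphi$. With $q=\infty$ and $r=2$ it also contains the pointwise bound of [11, Corollary 1].

Let $N_*=S^{1/b}$ be the number of windows of optimal size which fit in $D$. For $q=2$, (22) reads
$$\mathcal R(\hat f_1,\mu)^2\le C\,\frac{N_*+\ln(e/|D|)}n .$$
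For $d=1$ and $p=\infty$ this is the regression counterpart of the rate that [5, Theorem 3] attains with knowledge of the interval. The factor $\ln\ln n$ of [5, Theorem 4] is absent.

For fixed $l,p,q$ in the dense zone, the right side of (22) has the order of the minimax risk exactly when
$$N_*\gtrsim\big(\ln(e/|D|)\big)^{(1-\vartheta)/(1-2b\vartheta)} .$$
The exponent equals $1$ for $q\le2$ and exceeds $1$ for $q>2$. For example, it is $5/3$ for univariate Lipschitz signals and $L_4$-loss.

## 5 Spatial adaptivity: the exact limits

We now show that the term $\Omega$ is necessary. The argument compares a bump with the zero signal, following Lepskii [14], Brown and Low [3], and [11]. A *translate* of $\mu$ is obtained by moving $D$ inside $[0,1]^d$. This does not change $\sigma$, $\Phi$ or $\Omega$.

**Theorem 3** *Let $\mu$ satisfy* **A**, *let $D_0\subset[0,1]^d$ be a cube, and let $|D|\le h\le|D_0|$. Suppose that at the zero signal an estimate $\tilde f$ satisfies*
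$$|D_0|^{-1}\,\mathcal E_0\|\tilde f\|_{1,D_0'}\le(nh)^{-1/2}. \tag{23}$$
*Then, for some translate $\tilde\mu$ of $\mu$,*
$$\mathcal R(\tilde f,\tilde\mu)\ge c\,\sigma\,[\Phi+\Omega(\lambda)],\qquad \lambda=\ln(eh/|D|).$$

**Proof** By Theorem 2 and (5), we need only obtain the term $\Omega(\lambda)$, and we may assume that $\lambda$ exceeds a large constant. In particular, the edge of $D$ is at most one eighth of the edge of $D_0$.

If $q\ge2$ and $S\ge\sqrt\lambda$, put $N=N(\lambda)$, and let $B$ be the cube of volume $2^{-d}|D|/N$ concentric with $D$. Otherwise put $N=1$, and let $B$ be concentric with $D$ and have twice its edge. In both cases $\Omega(\lambda)=\sqrt\lambda\,N^{1/2-1/q}$.

Set $g=A\phi_B$ with $A=c_1\sqrt{\lambda N/M}$. For a small constant $c_1$ and any position of $D$, we have $g\in W_p^l(D,L)$ and $\|g\|_\Gamma^2\le\lambda/4$. Also $g=A$ on the concentric cube $E\subset D'$ of volume $4^{-d}|D|/N$.

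Disjoint translates of $E$ fill a fixed fraction of $D_0'$. By (23), we can therefore place $E$ in $D_0'$ so that
$$\mathcal E_0\|\tilde f\|_{1,E}\le C|E|(nh)^{-1/2}.$$
Move $D$ and $g$ along with $E$. The moved cube $D$ lies in $D_0$.

Let $\mathcal B=\{\|\tilde f\|_{1,E}\ge A|E|/2\}$. Markov's inequality gives
$$P_0(\mathcal B)\le C\sqrt{|D|/h}\le Ce^{-\lambda/2}.$$
By (20), $P_g(\mathcal B)\le Ce^{-\lambda/8}\le1/2$. Outside $\mathcal B$,
$$\|\tilde f-g\|_{q,D'}\ge A|E|^{1/q}/2\ge c\,\sigma\,\Omega(\lambda).\qquad∎$$

**Remark 1** Take $D_0=[0,1]^d$ and $h=|D|^{1/2}$. Suppose that an estimate improves on (6) by a sufficiently large constant factor for all translates of a single $\mu$. Then its $L_1$-risk at the zero signal must exceed $|D|^{-1/4}n^{-1/2}$. The corresponding risk of $\hat f_1$ is at most $Cn^{-1/2}$.

We can now evaluate the index $\pi^*$. A subscript $\mu$ indicates the parameter for which a quantity is computed.

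**Theorem 4** *Let $\mathcal M$ be a nonempty set of parameters satisfying* **A** *and $q\le r$, which contains all translates of its members. Put*
$$H_*=\sup_{\mu\in\mathcal M}\frac{|D|}{\Phi_\mu^2},\qquad \lambda_\mu=1+\ln_+\frac{H_*}{|D|}.$$
*Then*
$$\pi^*(\mathcal M)\asymp1+\sup_{\mu\in\mathcal M}\frac{\Omega_\mu(\lambda_\mu)}{\Phi_\mu}. \tag{24}$$
*This order is attained by $\hat f_H$, where $H$ is the smallest admissible value with $H\ge H_*$.*

**Proof** $1^0$. For this $H$ and every $\mu\in\mathcal M$ we have $\sqrt{|D|/H}\le\Phi_\mu$. Moreover, either $H\le2^dH_*$ or $H=2^{-dJ}\le|D|$. So the number $\lambda$ in (7) lies between $\lambda_\mu$ and $C\lambda_\mu$, and $\Omega_\mu(\lambda)\le C\Omega_\mu(\lambda_\mu)$. Theorems 1 and 2 give the upper bound.

$2^0$. Let an estimate $\tilde f$ have index $\pi<\infty$ on $\mathcal M$; necessarily $\pi\ge1$. Choose $\mu_0\in\mathcal M$, with cube $D_0$, such that $|D_0|/\Phi_{\mu_0}^2\ge H_*/2$. The zero signal belongs to its class. By Hölder's inequality and Theorem 2,
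$$|D_0|^{-1}\,\mathcal E_0\|\tilde f\|_{1,D_0'}\le C_1\pi\,(nH_*)^{-1/2}.$$

Fix $\mu\in\mathcal M$. If $\lambda_\mu\le\max(2,C_1^2\pi^2)$, then (5) gives $\Omega_\mu(\lambda_\mu)/\Phi_\mu\le C\pi$.

Otherwise (23) holds with $h=H_*/\lambda_\mu\le|D_0|$, and
$$\ln(eh/|D|)=\lambda_\mu-\ln\lambda_\mu\in[\lambda_\mu/2,\lambda_\mu].$$
In particular $h\ge|D|$. Theorem 3 provides a translate of $\mu$ on which the risk of $\tilde f$ is at least $c\sigma\Omega_\mu(\lambda_\mu)$. This translate belongs to $\mathcal M$, so Theorem 2 again gives $\Omega_\mu(\lambda_\mu)/\Phi_\mu\le C\pi$. ∎

The question posed in [11, Section 6] is answered by the case $d=1$, $p=q=r$ of the following statement.

**Corollary 2** *Fix $l,p,q$ as in* **A**, *with $p<\infty$ and $q\le r$. Fix $\alpha\in(0,1)$ and $\beta,\gamma>0$, and let $\mathcal M_n$ be defined by (2). As $n\to\infty$,*
$$\pi^*(\mathcal M_n)\asymp\begin{cases}1,&\beta+a\alpha<1/2,\\[2pt] \sqrt{\ln n},&\beta+a\alpha\ge1/2,\end{cases}$$
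*with constants which may depend on all the fixed parameters. In both cases the order is attained by $\hat f_1$, which does not use $\alpha,\beta,\gamma,l,p,q$.*

**Proof** For large $n$, assumption **A** holds throughout $\mathcal M_n$. Put $\lambda=\ln(e/|D|)\le1+\ln n$. By (5), (6) and Theorem 2, the index of $\hat f_1$ is always $O(\sqrt{\ln n})$.

Let $\beta+a\alpha<1/2$. Then $S$ and $M$ are bounded below by a positive power of $n$. So $N(\lambda)\ge n^{c_3}$ for some $c_3\in(0,1]$ and all large $n$. The triple $(\sqrt{c_3\lambda},1/N(\lambda),N(\lambda))$ is feasible, which gives $\Omega(\lambda)\le c_3^{-1/2}\Phi$ for $q\ge2$. For $q<2$ and large $n$, the second inequality in (5) gives $\Omega(\lambda)=\sqrt\lambda\le\Phi$. Thus the index of $\hat f_1$ is bounded.

Let $\beta+a\alpha\ge1/2$. For $D=[0,1]^d$ and $L=n^{-\beta}$ we have $S\le n^{a\alpha}\le M^a$. By (21),
$$H_*\ge c\,n^{-2a\varphi\alpha}/\ln n,\qquad\text{where }\ 2a\varphi=\max(a/b,\,1-2/q)<1 .$$
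Now take $\mu$ with $|D|=n^{-\alpha}$ and $L=n^{-\beta}$. Then $S\le1$, so $\Phi_\mu\le C$, while $\lambda_\mu\ge c\ln n$. By (24) and (5), $\pi^*(\mathcal M_n)\ge c\sqrt{\ln n}$. ∎

## 6 Concluding remarks

- The value of $\tau$ and the restriction $l\ge1$ entered the proofs only through $\frac12<\tau\le b$. Hölder classes of any order $l\ge l_0>0$ are therefore covered by taking $\tau=\frac12+l_0/d$, with constants depending also on $l_0$.
- The bound (6) and Theorems 2 and 3 hold for all $q\in[1,\infty]$. The condition $q\le r$ in Theorem 4 was used only for the upper bound. We do not determine $\pi^*$ for general families containing losses with $q>r$.
- Our constants deteriorate as $l/d-1/p\to0$. For $d=1$ and integer $l$ this affects only the case $l=1$, $p\to1$, where the constants stated in [11] remain bounded. We have not optimized $\kappa$, and we do not treat the estimation of derivatives.
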